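# Five Exponents for Structured Zeroth Order Descent on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the convex guarantee of Structured Stochastic Zeroth order Descent (S-SZD) can be improved, for every law of its directions. We study the averaged iterate on smooth convex functions in fixed dimension $d\ge2$, with constant parameters, a small step-size, i.i.d. direction matrices and additive noise. Without noise, the known dependence on the discretization parameter is tight for every non-uniform law. With independent noise on each evaluation, the optimally tuned worst-case error after $K$ iterations is $K^{-1/4}$, $K^{-2/7}$, $K^{-3/10}$, $K^{-4/13}$ or $K^{-1/3}$, up to logarithms, and we identify the laws giving each exponent. In particular, no non-uniform law beats $K^{-4/13}$, however many moments it shares with the uniform one.

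## 1 Introduction

Finite difference methods minimize a function by probing it along a few directions at each step. Rando, Molinari, Villa and Rosasco [1] analyze such a method, S-SZD, asking only that the directions be orthogonal and isotropic. With constant step-size $\alpha$, discretization $h$ and $T=\alpha K\ge 1$, their bound for smooth convex objectives has order
$$\frac1T+\alpha+h^2T. \tag{1}$$
It is the same for all admissible directions, since it uses only the fact that the bias is $O(h)$. The authors list as a limitation that all evaluations in a step must share one sample. If the evaluations have independent noise, the same argument gives the rate $K^{-1/4}$. This is optimal for an adversarial oracle with the same bias and variance [2], while uniform directions are known to achieve $K^{-1/3}$ [2, 3].

In this paper we compute the worst-case error of S-SZD, up to logarithms, for each law of the directions. We work with constant parameters, additive noise and fixed dimension. Noise averages out part of the bias, and does so better when the law matches more moments of the uniform one. One might therefore expect increasingly accurate spherical designs to approach the exponent $1/3$. Our main finding is that they do not. The exponent stops at $3/10$ for laws that are not centrally symmetric, and at $4/13$ for non-uniform symmetric ones. Both values are attained by the unmodified algorithm. In the plane, the regular hexagon has a better exponent than every regular polygon with an odd number of vertices, and no finite set of directions has a better exponent than the hexagon.

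Section 2 describes the setting and earlier work, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

## 2 Problem Setting & Algorithm

Fix $d\ge2$ and $1\le l\le d$, and let $|\cdot|$ be the Euclidean norm.

**Assumption 1 (Smooth convex objective).** The function $f:\mathbb R^d\to\mathbb R$ is convex, has $1$-Lipschitz gradient, and has a minimizer $x^*$ with $|x^*|\le1$. We write $f^*=f(x^*)$.

**Assumption 2 (Structured directions and additive noise).** The pairs $(P_k,\nu_k)\in\mathbb R^{d\times l}\times\mathbb R^d$ are independent copies of $(P,\nu)$, where
$$\mathbb E[PP^\top]=I,\qquad P^\top P=\tfrac dl I\ \text{ a.s.},\qquad \mathbb E[\nu\mid P]=0 .$$
All moments of $\nu$ are finite and $\Sigma=\mathbb E[\nu\nu^\top]$ is invertible.

The conditions on $P$ are those of [1]. We denote its columns by $p^{(i)}$.

**Algorithm 1 (S-SZD with noise level $\sigma$).** Given $\alpha,h>0$, set $x_0=0$ and
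$$g_k=\sum_{i=1}^l\frac{f(x_k+hp_k^{(i)})-f(x_k)}{h}\,p_k^{(i)},\qquad x_{k+1}=x_k-\alpha(g_k+\sigma\nu_k).$$
Return $\hat x_K=\frac1K\sum_{k<K}x_k$.

We allow $\sigma\in\{0\}\cup[1,\infty)$. This covers three oracles.

- *Exact evaluations:* $\sigma=0$.
- *Shared sample:* each step evaluates $F(x,Z)=f(x)+\langle Z,x\rangle$ with one $Z\sim\mathcal N(0,I)$. This is an instance of the model of [1], with $\sigma=1$ and $\nu=PP^\top Z$.
- *Independent evaluations:* the $l+1$ values carry independent $\mathcal N(0,1)$ errors $Z_0,\dots,Z_l$, and $h\le1$. Here $\sigma=1/h$ and $\nu=\sum_i(Z_i-Z_0)p^{(i)}$.

We study the worst-case error
$$\mathcal E=\sup_f\ \mathbb E[f(\hat x_K)-f^*],$$
where $f$ ranges over the functions satisfying Assumption 1.

Let $\mu$ be the law of the unit vector $\sqrt{l/d}\,p^{(i)}$, with $i$ uniform in $\{1,\dots,l\}$. Let $\mu_0$ be the uniform law on the sphere. As in [4], $\mu$ is a *$t$-design* if it integrates polynomials of degree at most $t$ as $\mu_0$ does. It is *symmetric* if it is invariant under $\theta\mapsto-\theta$. Table 1 defines the index $q=q(\mu)$.

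**Table 1.** The five classes. The last column is the rate with independent evaluations, up to logarithms (Corollary 2).

| $q$ | Law $\mu$ | Examples | Rate |
|---|---|---|---|
| 1 | not a 3-design | unsigned coordinates | $K^{-1/4}$ |
| 2 | 3-design, not a 4-design | signed coordinates, Rademacher vectors | $K^{-2/7}$ |
| 3 | 4-design, not symmetric | regular $N$-gon, $N\ge5$ odd | $K^{-3/10}$ |
| 4 | symmetric 4-design, $\mu\ne\mu_0$ | regular $N$-gon, $N\ge6$ even; icosahedron | $K^{-4/13}$ |
| $\infty$ | $\mu=\mu_0$ | columns of a Haar orthogonal matrix | $K^{-1/3}$ |

### 2.1 Related work

**Finite differences.** Coordinate and Rademacher directions go back to [5] and [6]. Structured directions were analyzed in [7] without noise and in [1] with a shared sample. For uniform directions, the mean of the estimator is the gradient of a smoothed objective [8, 9]. Pointwise errors of several estimators are compared in [10], and gradient estimators based on spherical designs are studied in [11]. Our rates are governed by the bias averaged along the trajectory.

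**Lower bounds.** The closest work is by Hu, Prashanth, György and Szepesvári [2]. For abstract gradient oracles with variance $h^{-2}$, they prove that the minimax rate is $K^{-1/4}$ with bias $h$ and $K^{-1/3}$ with bias $h^2$. They note that better rates would need finer properties of the estimators. Our upper bounds for $q=1,\infty$ are these known rates, and those for $q=2,3,4$ use such finer properties. Our lower bounds hold for the actual estimator, but concern only Algorithm 1. Other methods reach $K^{-1/2}$, up to logarithms, on bounded domains of fixed dimension [12].

**Techniques.** We use a Poisson equation to control time averages, as in [13], and a change of variables in the spirit of Zvonkin [14]. The mechanism of the lower bound resembles stochastic Stokes drift [15]. Lemma 5 is a discrete form of a regularization estimate of Brezis [16].

## 3 Main Results

Throughout, $c,C,\alpha_0,\varepsilon_0$ are positive constants depending only on $d$, $l$ and the law of $(P,\nu)$. Set
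$$T=\alpha K,\qquad \rho=\sigma\sqrt\alpha,\qquad \beta=\frac{h^q}{\max\{h,\rho\}^{q-1}}\quad(\beta=0\text{ if }q=\infty),\qquad\Lambda=\log(eK).$$
We use the conventions $1/0=\infty$ and $1/\infty=0$.

### 3.1 Worst-case error

**Theorem 1 (Lower bound).** Under Assumption 2, for all $K\ge1$, $h>0$, $\alpha\le\alpha_0$ and $\sigma\in\{0\}\cup[1,\infty)$,
$$\mathcal E\ge c\min\Big\{1,\ \frac1T+h^2+\rho^2+\beta^2\min\{T,\rho^{-2}\}\Big\}.$$

**Theorem 2 (Matching upper bound).** In the same setting, if $1\le T\le\rho^{-2}$, then
$$\mathcal E\le C\Lambda^C\Big(\frac1T+h^2+\rho^2+\beta^2T\Big).$$
The factor $\Lambda^C$ can be dropped if $q\in\{1,\infty\}$ or $\sigma=0$.

The proofs are in Appendices B and C.

**Remark 1.** If $\sigma=0$ and $\mu\ne\mu_0$, then $\beta=h$. The problem class of [1] contains exact evaluations, so on that class the term $h^2T$ in (1) cannot be improved for any non-uniform law. For the shared Gaussian sample it improves to $h^2+\beta^2T$, up to logarithms. There the condition $T\le\rho^{-2}$ reads $K\alpha^2\le1$, a finite-horizon form of square summability.

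### 3.2 Tuned parameters

**Corollary 1 (Largest admissible discretization).** In the setting of Theorem 1, if $\mathcal E\le\varepsilon\le\varepsilon_0$, then
$$T\ge c/\varepsilon,\qquad\rho^2\le C\varepsilon,\qquad h^2\le C\varepsilon^{1+1/q}.$$
Conversely, if $T=1/\varepsilon\ge1$, $\rho^2=\varepsilon$ and $h^2\le\varepsilon^{1+1/q}$, then $\mathcal E\le C\Lambda^C\varepsilon$.

For the shared sample with $\alpha=K^{-1/2}$, bound (1) needs $h=O(K^{-1/2})$ to give the rate $K^{-1/2}$. Up to logarithms, the true thresholds for the five classes are $K^{-1/2}$, $K^{-3/8}$, $K^{-1/3}$, $K^{-5/16}$ and $K^{-1/4}$.

**Corollary 2 (Five exponents).** With independent evaluations and $K\ge C$,
$$cK^{-1/(3+1/q)}\le\inf_{\alpha\le\alpha_0,\ h\le1}\mathcal E\le C\Lambda^CK^{-1/(3+1/q)}.$$
In particular, the infimum is at least $cK^{-4/13}$ whenever $\mu\neq\mu_0$.

Both corollaries are proved in Appendix C.2.

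**Discussion.** Informally, the bias pushes the iterates along the floor of a valley, while the noise spreads them over a width $\rho$ across it. Suppose that $\rho\gg h$ and that $\mu$ first differs from $\mu_0$ in moments of order $p\ge 3$. A smooth valley then produces a drift of order $h(h/\rho)^{p-3}$, which better designs would make arbitrarily small.

However, a function with Lipschitz gradient can carry a ripple of wavelength $h$ and height $h^2$. The ripple creates an oscillating bias of size $h$, and changes the density of the iterates by a relative amount $(h/\rho)^2$. Their correlation is a drift of order $h(h/\rho)^2$. For symmetric laws the two oscillations are a quarter period apart and this term cancels. A slowly varying amplitude then restores a drift of order $h(h/\rho)^3$, which only the uniform law avoids. Theorem 2 shows that, up to logarithms, no other objective does worse.

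## 4 Conclusion

We classified the direction laws of S-SZD by their worst-case error on smooth convex functions, with constant parameters and additive noise. A non-uniform law matters only through its first four moments and its symmetry, and its exponent stays a fixed distance from that of the uniform law. It remains open whether the logarithms can be removed, and what happens when the law varies along the iterations.

## Appendix A. Preliminary results

**Notation.** We write $r=h\sqrt{d/l}$ and $\theta_u=\langle\theta,u\rangle$. The expectation given the first $k$ steps is $\mathbb E_k$. Assumption 2 gives $d\int\theta\theta^\top d\mu=I$. Define
$$V(x)=\frac dr\int\big(f(x+r\theta)-f(x)\big)\,\theta\,d\mu(\theta).$$

**Lemma 1 (Mean field).** Let $f$ be convex with $1$-Lipschitz gradient. Then $\mathbb E_kg_k=V(x_k)$, the field $V$ is $C^1$, and
$$|g_k|\le C(|\nabla f(x_k)|+r),\qquad|V-\nabla f|\le Cr,\qquad|DV|\le C.$$
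If $\mu=\mu_0$, then $\langle V(x),x-z\rangle\ge f(x)-f(z)-r^2/2$ for all $x,z$.

*Proof.* The identity follows from the definition of $\mu$. The three bounds follow from isotropy and the Lipschitz continuity of $\nabla f$. If $\mu=\mu_0$, the divergence theorem gives $V=\nabla f_r$, where $f_r(x)$ is the average of $f$ on the ball of radius $r$ about $x$ [8]. This function is convex and $f\le f_r\le f+r^2/2$. ∎

**Lemma 2 (Basic estimate).** Under Assumptions 1 and 2, for $\alpha\le\alpha_0$ and $t=\alpha k$,
$$\mathbb E|x_k-x^*|^2+\alpha\sum_{j<k}\mathbb E[f(x_j)-f^*]\le C\big(1+(r^2+\rho^2)t+r^2t^2\big).$$
The last term can be dropped if $\mu=\mu_0$.

*Proof.* Let $u_j=|x_j-x^*|$ and $\Delta_j=f(x_j)-f^*$. Since $|\nabla f(x_j)|^2\le2\Delta_j$,
$$\mathbb E_ju_{j+1}^2\le u_j^2-2\alpha\langle V(x_j),x_j-x^*\rangle+\alpha\Delta_j+C\alpha(r^2+\rho^2).$$
The inner product is at least $\Delta_j-Cru_j$, and at least $\Delta_j-r^2/2$ if $\mu=\mu_0$. In the first case use $2C\alpha ru_j\le u_j^2/k+C^2\alpha r^2t$. Iterate, noting that $(1+1/k)^k\le3$. ∎

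**Lemma 3 (First non-uniform moment).** Let $\mu\ne\mu_0$. There is a least $p\ge3$ such that $n\mapsto\int\theta_n^p\,d\mu$ is not constant on the unit sphere. For $t\ge3$, $\mu$ is a $t$-design if and only if $p>t$. Moreover, there are orthonormal $n,e$ with
$$\int\theta_n^{p-1}\theta_e\,d\mu\ne0,\qquad\int\theta_n^j\theta_e\,d\mu=0\quad(1\le j\le p-2).$$

*Proof.* Suppose $\int\theta_n^j\,d\mu$ is constant in $n$. Averaging over $n$ shows that the constant is the one for $\mu_0$, so all moments of order $j$ agree. If the third moments vanish, so do the first, because $\theta=|\theta|^2\theta$. Moments determine $\mu$, and the first two claims follow. For the last, differentiate $\int\theta_n^{j+1}d\mu$ in a tangent direction $e$. ∎

## Appendix B. Lower bound

### B.1 Drift along a valley

A *profile* is a $C^{1,1}$ function $\varphi:\mathbb R\to\mathbb R$ with $\varphi'(0)=0$ and $\frac12\le\varphi''\le1$ a.e. For orthonormal $n,e$ and $\delta\in(0,1]$, let
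$$v(y)=d\int\theta_n^2\int_0^1\varphi'(y+t\delta\theta_n)\,dt\,d\mu,\qquad w(y)=\frac d\delta\int\big(\varphi(y+\delta\theta_n)-\varphi(y)\big)\theta_e\,d\mu .$$
These are the components along $n$ and $e$ of the mean field of $\varphi(\langle n,\cdot\rangle)$ at radius $\delta$. Both are $C^1$, and
$$\tfrac12\le v'\le1,\qquad|w|\le C\delta,\qquad|w'|\le C.$$
The zero $y^*$ of $v$ satisfies $|y^*|\le2\delta$. Put $\gamma=2/\langle n,\Sigma n\rangle$, let $\Phi$ be a primitive of $\gamma v$, and set
$$J=\int we^{-\Phi}\Big/\int e^{-\Phi}.$$

**Lemma 4 (Stationary drift).** Let $\mu\ne\mu_0$.

(i) For $\delta=1$, some choice of $n,e,\varphi$ gives $w(y^*)<0$.

(ii) There are $c_1,\delta_0\in(0,1]$ such that, for each $\delta\le\delta_0$, some choice of $n,e,\varphi$ gives $J\le-c_1\delta^q$.

*Proof.* Replacing $e$ by $-e$ changes the sign of $w$, so we may ignore signs.

(i) Take $n,e$ from Lemma 3. If $p=3$, the profile $y^2/2$ makes $w$ a nonzero constant. If $p\ge4$, take $\varphi=\frac38y^2+a\psi$, where $\psi\in C_c^\infty$ equals $y^{p-1}$ on $[-1,1]$. Then $v(y)=\frac34y+O(a)$, so $y^*=O(a)$. Hence
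$$w(y^*)=ad\int\theta_n^{p-1}\theta_e\,d\mu+O(a^2),$$
which is nonzero for small $a>0$.

(ii) *The cases $q=1,2$.* Here $p=q+2$. Take $n,e$ from Lemma 3 and $\varphi''=\frac34+\frac14\tanh$. Taylor's formula gives $w=c_*\delta^q\varphi^{(q+1)}+O(\delta^{q+1})$ uniformly, with $c_*\neq0$. The function $\varphi^{(q+1)}$ is positive. The density $e^{-\Phi}/\int e^{-\Phi}$ is bounded below on $[-1,1]$, uniformly in $\delta$. The claim follows.

*The cases $q=3,4$.* For a frequency $\omega>0$ chosen below, take
$$\varphi(y)=\tfrac38y^2+\delta^2a(y)\cos(\omega y/\delta),\qquad a(y)=a_0(2+\tanh^3y).$$
For small $a_0>0$, depending on $\omega$, this is a profile for all $\delta\le1$. With $\hat\mu(\xi)=\int e^{i\langle\xi,\theta\rangle}d\mu$, define
$$m_1(\omega)=d\int\theta_ee^{i\omega\theta_n}d\mu=-id\,\partial_e\hat\mu(\omega n),$$
$$m_2(\omega)=d\int\theta_n^2\int_0^1e^{i\omega t\theta_n}dt\,d\mu=-\frac d\omega\partial_n\hat\mu(\omega n).$$
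The first and third moments of $\mu$ vanish. Hence the quadratic part of $\varphi$ contributes $\frac34y$ to $v$ and nothing to $w$. We may therefore write
$$w=\delta\operatorname{Re}\big(A_1e^{i\omega y/\delta}\big),\qquad\Phi=\tfrac38\gamma y^2+\gamma\delta^2\operatorname{Re}\big(A_2e^{i\omega y/\delta}\big).$$
Here $A_1(y)$ and $A_2(y)$ are the integrals defining $m_1$ and $m_2$, with the extra factors $a(y+\delta\theta_n)$ and $a(y+t\delta\theta_n)$ respectively. Each of their derivatives in $y$ is bounded uniformly in $\delta$, and
$$A_j=a\,m_j-i\delta a'm_j'+O(\delta^2).$$

Let $W(y)=e^{-3\gamma y^2/8}$ and expand
$$e^{-\Phi}=W\big(1-\gamma\delta^2\operatorname{Re}(A_2e^{i\omega y/\delta})+O(\delta^4)\big).$$
In $\int we^{-\Phi}$, the terms containing $e^{\pm i\omega y/\delta}$ or $e^{\pm2i\omega y/\delta}$ are $O(\delta^5)$, by repeated integration by parts. What remains is $-\frac\gamma2\delta^3\int\operatorname{Re}(A_1\bar A_2)W+O(\delta^5)$. Thus
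$$\int we^{-\Phi}=-\frac\gamma2\Big[\delta^3\operatorname{Re}(m_1\bar m_2)\int a^2W+\delta^4\operatorname{Im}(m_1'\bar m_2-m_1\bar m_2')\int aa'W\Big]+O(\delta^5). \tag{2}$$
Both integrals on the right are positive, and $\int e^{-\Phi}\le C$. It remains to choose $n,e,\omega$ so that the coefficient of $\delta^q$ is nonzero.

Let $q=3$ and write $\hat\mu=\hat\mu_1+i\hat\mu_2$, with $\hat\mu_1$ real and even and $\hat\mu_2$ real and odd. Suppose $\operatorname{Re}(m_1\bar m_2)=0$ for all choices. Then at every $\xi=\omega n$,
$$(\partial_n\hat\mu_1)\nabla\hat\mu_2=(\partial_n\hat\mu_2)\nabla\hat\mu_1 .$$
For small $\xi\neq0$ we have $\partial_n\hat\mu_1=-|\xi|/d+O(|\xi|^3)<0$. So, near the origin, the level sets of $\hat\mu_1$ are smooth radial graphs over the sphere. They are symmetric, and connected because $d\ge2$. The odd function $\hat\mu_2$ is constant on each of them, so it vanishes near the origin. By analyticity it vanishes everywhere. Then $\mu$ is symmetric, a contradiction.

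Let $q=4$. Now $m_1$ is purely imaginary and $m_2$ is real, so the $\delta^3$ term in (2) vanishes. Suppose the $\delta^4$ coefficient also vanishes for all choices. Then $m_1/m_2$ is constant for small $\omega$. Since $m_1(0)=0$ and $m_2(0)=1$, analyticity gives $m_1\equiv0$ for all $n\perp e$. Hence $\hat\mu$ is radial and $\mu=\mu_0$, a contradiction. ∎

### B.2 Test functions

For $L\ge0$ let $H_L(t)=\int_0^{\max\{t,0\}}\min\{u,L\}\,du$. This function is $L$-Lipschitz and satisfies $H_L(t)\ge Lt-L^2/2$. Given a profile, $R\ge r$ and $\kappa\in(0,1]$, consider
$$f(x)=\kappa R^2\varphi(\langle n,x\rangle/R)+H_L(1+\langle e,x\rangle). \tag{3}$$
It satisfies Assumption 1 with $x^*=-e$. Set
$$y_k=\frac{\langle n,x_k\rangle}R,\quad\delta=\frac rR,\quad\eta=\alpha\kappa,\quad\zeta=\frac L{\kappa R},\quad\tau=\frac\rho{R\sqrt\kappa}.$$
The second term of (3) contributes at most $CL$ to $|g_k|$ and at most $L$ to $\langle V,e\rangle$. Therefore
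$$y_{k+1}=y_k-\eta D_k-\sqrt\eta\,\tau\langle\nu_k,n\rangle,\quad|D_k|\le C(|y_k|+\delta+\zeta),\quad|\mathbb E_kD_k-v(y_k)|\le C\zeta, \tag{4}$$
where $D_k=\langle g_k,n\rangle/(\kappa R)$, and
$$\mathbb E_k\langle e,x_{k+1}-x_k\rangle\ge-\eta R\,w(y_k)-\alpha L. \tag{5}$$

For $\alpha\le\alpha_0$, expanding the square in (4) and using $v'\ge\frac12$ gives
$$\mathbb E(y_{k+1}-y^*)^2\le(1-\eta/2)\,\mathbb E(y_k-y^*)^2+C\eta(\zeta^2+\eta\delta^2+\tau^2).$$
Hence
$$\mathbb E(y_k-y^*)^2\le C\big(\delta^2e^{-\eta k/2}+\zeta^2+\eta\delta^2+\tau^2\big). \tag{6}$$

Suppose now that $L\le1$, $K\ge2$ and
$$\eta R\sum_{j<k}\mathbb E\,w(y_j)\le-2L\alpha k+\tfrac14\qquad\text{for all }k\le K. \tag{7}$$
Then (5) gives $\mathbb E\langle e,\hat x_K\rangle\ge(LT-1)/4$. The affine lower bound on $H_L$ yields
$$\mathcal E\ge L^2T/4. \tag{8}$$

### B.3 Proof of Theorem 1

We may assume that $\mathcal E$ is below a small constant.

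**The term $1/T$.** For $f=H_L(1+\langle e,\cdot\rangle)$ we have $\mathbb E\langle e,\hat x_K\rangle\ge-LT$. Thus $\mathcal E\ge L(1-LT)-L^2/2$. Taking $L=1/(2T+1)$ gives $\mathcal E\ge1/(4T+2)$. In particular, $T$ is large.

**The terms $h^2$ and $\rho^2$.** In (3) take $L=0$, $\kappa=1$, $R=r+\rho$ and $\varphi(y)=\frac38y^2+\frac18y|y|$. Choose $n$ with $\int\theta_n^3d\mu\ge0$. Then $\delta+\tau=1$, and $\mathbb Ey_k^2\le C$ by (6).

Let $\bar m=\delta+\frac1K\sum_{k<K}\mathbb E|y_k|$ and $j_0=\lceil1/\alpha\rceil$. By (4),
$$\sqrt\alpha\,\tau\sum_{j=k}^{k+j_0-1}\langle\nu_j,n\rangle=y_k-y_{k+j_0}-\alpha\sum_{j=k}^{k+j_0-1}D_j .$$
The left side has second moment at least $c\tau^2$ and fourth moment at most $C\tau^4$. By Hölder's inequality its mean absolute value is at least $c\tau$. Averaging over $k<K-j_0$ gives $\bar m\ge c\tau$, and so $\bar m\ge c$.

Since $\int_0^1|y+tb|\,dt\ge c(|y|+|b|)$, we have $v(y)\ge\frac34y+c(|y|+\delta)$. Let $\hat y$ be the average of $y_0,\dots,y_{K-1}$. Then
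$$\tfrac34\mathbb E\hat y+c\bar m\le\frac1K\sum_{k<K}\mathbb E\,v(y_k)=-\frac{\mathbb Ey_K}T\le\frac CT .$$
As $T$ is large, $\mathbb E\hat y\le-c$. Hence $\mathcal E\ge R^2\,\mathbb E\hat y^2/4\ge c(r+\rho)^2$. In particular, $r$ is small. This completes the proof if $\mu=\mu_0$, so assume $\mu\ne\mu_0$ from now on.

**The drift term when $\rho\le c_0r$.** Use Lemma 4(i), with $R=r$ and $\kappa=1$. By (6),
$$\mathbb E\,w(y_k)\le w(y^*)+C\big(e^{-\alpha k/4}+\zeta+\sqrt{\alpha_0}+c_0\big).$$
Fix $\zeta,\alpha_0,c_0$ small enough that this is at most $-2\zeta+Ce^{-\alpha k/4}$. The left side of (7) is then at most $-2L\alpha k+Cr$. So (8) holds with $L=\zeta r\ge c\beta$.

**The drift term when $\rho>c_0r$.** Take $R=M\rho$ and $\kappa=M^{-2}$ for a large constant $M$. Then $\tau=1$ and $\delta\le1/(c_0M)$. Use Lemma 4(ii) and set $\zeta=c_1\delta^q/4$. We have $J\le-4\zeta$ and $c\beta\le L\le r$.

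Solve the Poisson equation $\gamma^{-1}u''-vu'=w-J$ by
$$u'(y)=\gamma e^{\Phi(y)}\int_{-\infty}^y(w-J)e^{-\Phi}=-\gamma e^{\Phi(y)}\int_y^\infty(w-J)e^{-\Phi}.$$
Use the first formula for $y\le y^*$ and the second for $y\ge y^*$. Strong convexity of $\Phi$ gives $|u'|\le C\delta/(1+|y|)$. The equation and its derivative then give $|u''|\le C\delta$ and $|u'''|\le C(1+|y|)$. These constants do not depend on $M$.

Expand $u(y_{k+1})$ to first order in $\eta D_k$ and to second order in the noise:
$$\big|\mathbb E_ku(y_{k+1})-u(y_k)-\eta(w(y_k)-J)\big|\le C\eta\delta\zeta+C\eta^{3/2}(1+y_k^2).$$
Sum this, using $\mathbb Ey_k^2\le C$ and $\sqrt\alpha\le\rho$, to get
$$\eta R\sum_{j<k}\mathbb E\,w(y_j)\le\alpha k\big(-4L+C\delta L+C\rho^2\big)+Cr .$$
Fix $M$ so that $\delta\le\delta_0$ and $C\delta\le1$. If $L\ge C\rho^2$, then (7) holds and (8) gives $\mathcal E\ge c\beta^2T$. Otherwise $\beta\le C\rho^2$, and $\beta^2\rho^{-2}\le C\rho^2\le C\mathcal E$. ∎

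## Appendix C. Upper bound

Lemma 2 and Jensen's inequality prove Theorem 2, without logarithms, if $q\in\{1,\infty\}$ or $\rho\le r$. Assume therefore that $q\in\{2,3,4\}$ and $\delta:=r/\rho<1$. Then $\sqrt\alpha\le\rho\le1$, and both $\log T$ and $\log\rho^{-2}$ are at most $\Lambda$.

We rescale. Put $X_k=(x_k-x^*)/\rho$ and replace $f$ by $\rho^{-2}(f(x^*+\rho\,\cdot)-f^*)$. The new $f$ is convex, has $1$-Lipschitz gradient, and has minimum $f(0)=0$. Moreover,
$$X_{k+1}=X_k-\alpha g_k-\sqrt\alpha\,\nu_k,\qquad|X_0|\le1/\rho,$$
where $g_k$ and $V$ now refer to the new $f$ at radius $\delta$.

The map $\Gamma=I-\alpha\nabla f$ is nonexpansive for $\alpha\le1$. Consequently $|\nabla f(\Gamma x)|\le|\nabla f(x)|$.

**Lemma 5 (Gradient descent).** For all $x,z$ and $N\ge1$,
$$|\nabla f(\Gamma^Nx)|\le|\nabla f(z)|+\frac{|x-z|}{\alpha N}.$$

*Proof.* Let $y_j=\Gamma^jx$, $a_j=\nabla f(y_j)$ and $t=\alpha N$. Smoothness and convexity give
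$$f(y_j)-f(y_{j+1})\ge\alpha\langle a_j,a_{j+1}\rangle+\tfrac12|a_j-a_{j+1}|^2\ge\tfrac\alpha2(|a_j|^2+|a_{j+1}|^2).$$
So $f(y_j)-f(y_N)\ge\frac\alpha2|a_j|^2+\alpha(N-j-\frac12)|a_N|^2$ for $j<N$. Insert this in
$$|y_{j+1}-z|^2\le|y_j-z|^2-2\alpha(f(y_j)-f(z))+\alpha^2|a_j|^2$$
and sum over $j$. We obtain
$$|y_N-z|^2+2t(f(y_N)-f(z))+t^2|a_N|^2\le|x-z|^2.$$
By convexity, the first two terms add up to at least $-t^2|\nabla f(z)|^2$. ∎

**Lemma 6 (Moments of the gradient).** Fix $m\ge2$ and let $\|\cdot\|$ be the $L^m$ norm. If $\alpha\le\alpha_0(m)$, then $\|\nabla f(X_k)\|\le C_m\Lambda$ whenever $1/\rho\le\alpha k\le T$.

*Proof.* Constants may depend on $m$. Let $G=\max_{j\le K}\|\nabla f(X_j)\|<\infty$ and $D=1+\sqrt\alpha\,G$. Write
$$X_{j+1}=\Gamma X_j-\alpha(V-\nabla f)(X_j)-\xi_j,\qquad\mathbb E_j\xi_j=0,\quad\|\xi_j\|\le CD\sqrt\alpha .$$
If $\mathbb E[\xi\mid A]=0$, then $\|A+\xi\|^2\le\|A\|^2+(m-1)\|\xi\|^2$; this is the 2-smoothness of $L^m$ [17]. Indeed, $s\mapsto\|A+s\xi\|^2$ has zero derivative at $0$, and second derivative at most $2(m-1)\|\xi\|^2$ by Hölder's inequality. Induction on $i$ now gives, for $y$ determined by the first $j$ steps and $j+i\le K$,
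$$\|X_{j+i}-\Gamma^iy\|\le\|X_j-y\|+C\big(\alpha i+D\sqrt{\alpha i}\big). \tag{9}$$

We claim that, for all $k\le K$,
$$\|\nabla f(X_k)\|\le C\Big(\frac1{\rho(1+\alpha k)}+\Lambda+D\Big). \tag{10}$$
Let $n_i=2^i\lceil1/\alpha\rceil$. If $k<2n_0$, use $|\nabla f(x)|\le|x|$ and (9) with $j=0$, $y=0$.

Otherwise let $I$ be the largest index with $2n_I\le k$, so that $I\le C\Lambda$. Set $z_i=\Gamma^{n_i}X_{k-2n_i}$ for $0\le i\le I$. By (9), $\|X_{k-n_i}-z_i\|\le C(2^i+2^{i/2}D)$. Since $z_{i-1}=\Gamma^{n_{i-1}}X_{k-n_i}$, Lemma 5 with $z=z_i$ gives
$$\|\nabla f(z_{i-1})\|\le\|\nabla f(z_i)\|+C(1+2^{-i/2}D).$$
Lemma 5 with $z=0$, together with (9), gives $\|\nabla f(z_I)\|\le C(1/(\rho\alpha k)+D)$. Finally $\|X_k-\Gamma^{n_0}z_0\|\le CD$, so $\|\nabla f(X_k)\|\le\|\nabla f(z_0)\|+CD$. Adding these bounds proves (10).

Maximize (10) over $k$ and absorb the term $C\sqrt\alpha\,G$. This gives $G\le C(1/\rho+\Lambda)$, hence $D\le C\Lambda$. The lemma now follows from (10). ∎

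We next remove most of the bias by a change of variables. Write $u\in\mathcal S_0$ if
$$|u(x)|\le C\Lambda^C(1+|\nabla f(x)|)^C\quad\text{a.e.},$$
with constants independent of $f,\alpha,h,\sigma,K$. For continuous $u$, the bound then holds everywhere. Write $u\in\mathcal S_j$ if $u$ is a sum of distributional derivatives, of order at most $j$, of functions in $\mathcal S_0$. Vector fields are treated componentwise.

Let $U$ be the mean field of $f$ under $\mu_0$. Define
$$b=V-U,\qquad\mathcal A=\tfrac12\operatorname{tr}(\Sigma D^2),\qquad\mathcal L=\mathcal A-V\cdot\nabla .$$

**Lemma 7 (Corrector).** There is a smooth field $\chi$, with derivatives of orders $0$ to $3$ in $\mathcal S_0$, such that $\mathcal L\chi+b\in(\delta^q+\rho)\mathcal S_0$.

*Proof.* Let $\mathcal H_s$ be convolution with $\mathcal N(0,s\Sigma)$ and set $\mathcal R=\int_{\rho^2}^1\mathcal H_s\,ds$. Then $\mathcal A\mathcal R=\mathcal H_1-\mathcal H_{\rho^2}$. We use three facts.

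(a) Convolution with a signed measure whose absolute moments of each order are $O(\Lambda)$ preserves $\mathcal S_j$, because $\nabla f$ is Lipschitz. This applies to $\mathcal R$, $\partial\mathcal R$, $\partial^2\mathcal R$ and each derivative of $\mathcal H_1$. Thus, for $j\ge1$, $\partial\mathcal R$ maps $\mathcal S_j$ to $\mathcal S_{j-1}$ and $\mathcal H_1$ maps $\mathcal S_j$ to $\mathcal S_0$.

(b) Multiplication by $V$ preserves $\mathcal S_0$ and $\mathcal S_1$. Indeed $V,DV\in\mathcal S_0$ and $V\partial u=\partial(Vu)-u\,\partial V$.

(c) Fix a component of $b$ and write it as $\mathcal Bf$. The operator $\mathcal B$ is convolution with a measure of total variation $O(1/\delta)$, supported in the ball of radius $\delta$. The law $\mu$ is a $(q+1)$-design; for $q=4$ this uses symmetry. So $\mathcal B$ annihilates polynomials of degree at most $q$. Taylor's formula with integral remainder gives, on distributions,
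$$\mathcal B=\delta^q\sum_{|\mathbf a|=q+1}\mathcal K_{\mathbf a}\,\partial^{\mathbf a}, \tag{11}$$
where each $\mathcal K_{\mathbf a}$ is convolution with a measure of total variation $O(1)$ on the same ball. Since $D^2f$ is bounded, $\mathcal Bf\in\delta^q\mathcal S_{q-1}$.

Define $u_0=\mathcal Bf$ and $u_{j+1}=\mathcal H_1u_j-V\cdot\nabla\mathcal Ru_j$. We claim that
$$u_j\in\delta^q\mathcal S_{q-1-j}\qquad(0\le j\le q-1). \tag{12}$$
Facts (a)–(c) give every step of the induction except the step from $u_0$ to $u_1$ when $q=4$. There we must show that $V\cdot\nabla\mathcal R\mathcal Bf\in\delta^4\mathcal S_2$.

*The cancellation for $q=4$.* For a unit vector $\theta$, let $\phi=\partial_\theta f$, which is $1$-Lipschitz. Let $\mathcal M$ be the uniform law on the segment $[-\delta\theta,\delta\theta]$, acting by convolution. Write $\mathcal R\mathcal B\phi(x)=\int\phi(x+z)N(z)\,dz$. By symmetry of $\mu$, the kernel $N$ is odd and
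$$V\cdot\nabla\mathcal R\mathcal Bf=d\int(\mathcal M\phi)(\mathcal R\mathcal B\phi)\,d\mu(\theta).$$
Put $Q_{y,z}(x)=(\phi(x+y)-\phi(x+z))^2$. Since $\int N=0$,
$$2(\mathcal M\phi)(\mathcal R\mathcal B\phi)=\mathcal R\mathcal B(\phi^2)-\iint Q_{y,z}\,\mathcal M(dy)N(z)\,dz .$$

The first term is in $\delta^4\mathcal S_2$ by (11). Of the five derivatives, one falls on $\phi^2$, whose gradient is in $\mathcal S_0$, and two fall on $\mathcal R$.

For the second term, note that $Q_{-y,-z}(x)=Q_{y,z}(x-y-z)$. As $\mathcal M$ is even and $N$ is odd, the double integral equals
$$\frac12\iint\big(Q_{y,z}(x)-Q_{y,z}(x-y-z)\big)\mathcal M(dy)N(z)\,dz .$$
This is the divergence of the field
$$\frac12\iint(y+z)\int_0^1Q_{y,z}(x-t(y+z))\,dt\,\mathcal M(dy)N(z)\,dz .$$
Since $Q_{y,z}\le|y-z|^2$, the two descriptions of $\mathcal B$ in (c) bound this field by
$$\int(\delta+|z|)^3|N(z)|\,dz\le C\int_{\rho^2}^1(\delta+\sqrt s)^3\min\{\delta^{-1},\delta^4s^{-5/2}\}\,ds\le C\delta^4\int_{\rho^2}^1\frac{ds}s\le C\delta^4\Lambda .$$
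So the second term is in $\delta^4\mathcal S_1$. All bounds are uniform in $\theta$, which proves (12).

*Construction of $\chi$.* By Lemma 1, (a) and induction, $u_j$ and $\nabla u_j$ are in $\mathcal S_0$. Hence $u_j-\mathcal H_{\rho^2}u_j\in\rho\mathcal S_0$, and the derivatives of $\mathcal Ru_j$ up to order three are in $\mathcal S_0$. Let the corresponding component of $\chi$ be $\mathcal R(u_0+\dots+u_{q-2})$. Applying $\mathcal L$ to it gives
$$\sum_{j\le q-2}(u_{j+1}-\mathcal H_{\rho^2}u_j)=-u_0+u_{q-1}+\sum_{j\le q-2}(u_j-\mathcal H_{\rho^2}u_j).$$
The claim follows from (12). ∎

### C.1 Proof of Theorem 2

Let $k_0=\min\{K,\lceil1/(\alpha\rho)\rceil\}$. Since $r\le\rho$ and $\alpha k_0\le2/\rho$, Lemma 2 gives, after rescaling,
$$\mathbb E|X_{k_0}|^2+\alpha\sum_{k<k_0}\mathbb Ef(X_k)\le C\rho^{-2}. \tag{13}$$
This suffices if $k_0=K$. Otherwise, put $Y_k=X_k-\chi(X_k)$ for $k\ge k_0$.

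The increment $X_{k+1}-X_k$ has conditional mean $-\alpha V(X_k)$ and conditional second moment $\alpha\Sigma+\alpha^2\mathbb E_k[g_kg_k^\top]$. Taylor's formula gives
$$\mathbb E_k\chi(X_{k+1})-\chi(X_k)=\alpha\mathcal L\chi(X_k)+\alpha^{3/2}s_1(X_k),\qquad s_1\in\mathcal S_0.$$
By Lemma 7 and $\sqrt\alpha\le\rho$, there are $s_2,s_3\in\mathcal S_0$ with
$$\mathbb E_k[Y_{k+1}-Y_k]=-\alpha U(X_k)+\alpha(\delta^q+\rho)s_2(X_k),\qquad\mathbb E_k|Y_{k+1}-Y_k|^2=\alpha s_3(X_k).$$
Lemma 1 gives
$$\langle U(X_k),Y_k\rangle\ge f(X_k)-\tfrac12-|U(X_k)||\chi(X_k)|.$$
The functions $s_2$, $s_3$, $\chi$ and $|U||\chi|$ are continuous and belong to $\mathcal S_0$. Lemma 6, for one sufficiently large fixed $m$, bounds their second moments at $X_k$ by $C\Lambda^C$. Expanding the square and using Young's inequality,
$$\mathbb E|Y_{k+1}|^2\le\Big(1+\frac1K\Big)\mathbb E|Y_k|^2-2\alpha\,\mathbb Ef(X_k)+C\Lambda^C\alpha\big(1+T(\delta^q+\rho)^2\big).$$
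Iterate from $k_0$, and use (13) and $T\rho^2\le1$:
$$\frac1K\sum_{k<K}\mathbb Ef(X_k)\le C\Lambda^C\Big(\frac1{\rho^2T}+1+T\delta^{2q}\Big).$$
Multiply by $\rho^2$ to return to the original function. Since $\rho\delta^q\le C\beta$, Jensen's inequality completes the proof. ∎

### C.2 Proof of the corollaries

Suppose $\mathcal E\le\varepsilon\le\varepsilon_0$. Theorem 1 bounds $1/T$, $h^2$, $\rho^2$ and $\beta^2\min\{T,\rho^{-2}\}$ by $C\varepsilon$. It follows that $\beta\le C\varepsilon$. For $q<\infty$ this gives
$$h^q=\beta\max\{h,\rho\}^{q-1}\le C\varepsilon^{(q+1)/2}.$$
Conversely, the parameters in Corollary 1 satisfy $h^2\le\varepsilon$ and $\beta\le\varepsilon$, so Theorem 2 applies. This proves Corollary 1.

With independent evaluations, $\alpha=h^2\rho^2$. Hence $\mathcal E\le\varepsilon\le\varepsilon_0$ forces $K=T/\alpha\ge c\,\varepsilon^{-3-1/q}$. For the upper bound take $\varepsilon=K^{-1/(3+1/q)}$, $h^2=\varepsilon^{1+1/q}$ and $\alpha=\varepsilon h^2$. Then $T=1/\varepsilon$ and $\rho^2=\varepsilon$. This proves Corollary 2. ∎

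## Appendix D. Limitations

The results concern the averaged iterate, with constant parameters and a fixed law of the directions. The hard function depends on these parameters. The constants depend on the dimension and on the law, so for a law close to $\mu_0$ the gap may appear only at very large $K$. The improvement over (1) for $q=2,3,4$ uses non-degenerate additive noise, and by Remark 1 it fails without noise. The ripple in Lemma 4 has third derivative of order $1/\delta$, so the barriers at $3/10$ and $4/13$ are not claimed for classes with bounded higher derivatives.
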